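\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Trace estimation with tensor train random vectors\\ beyond the Monte Carlo and Hutch++ rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
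Stochastic trace estimators reach relative accuracy $\eps$ with $\bigO(\eps^{-2})$ quadratic forms or $\bigO(\eps^{-1})$ matrix-vector products. Recent work has carried these rates over to $n^d\times n^d$ matrices probed with Gaussian random tensor train (TT) vectors. We show that the structure which makes TT computations feasible allows for much faster convergence, without any spectral decay. Suppose that, at each splitting of the modes, a positive semidefinite matrix is within relative nuclear-norm distance $c(\eps/d)^2$ of a sum of $K$ Kronecker products. Then a linear program recovers its trace to relative accuracy $\eps$ from $\bigO(dn(K+\log d)^2)$ nonadaptive quadratic forms with TT vectors of rank $d\,\mathrm{polylog}(d/\eps)$. This gives sample complexity $d(d/\eps)^{o(1)}$ for thermal states of unknown spin chains at any fixed temperature, and polylogarithmic dependence on $1/\eps$ for inverses of Kronecker sums. The proof rests on a new dimension-independent small-ball inequality for indefinite quadratic forms in Gaussian TT vectors. We also consider arbitrary symmetric matrices whose products with TT vectors have TT rank at most $R$. For these, $\bigO(dnR^2\log d)$ products determine the trace exactly. If the products are rounded to rank $R$, they determine the trace of the square up to a constant times the rounding error.
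\end{abstract}

\section{Introduction}
\label{sec:intro}

Partition functions, log-determinants and many other quantities in scientific computing are traces of a symmetric matrix $A\in\R^{N\times N}$ that can be applied to vectors but is too large to be formed. The estimator of Girard~\cite{Girard89} and Hutchinson~\cite{Hutchinson89} averages quadratic forms with independent isotropic random vectors,
\begin{equation}
\label{eq:GH}
\trace(A)\approx \frac1\ell\sum_{i=1}^\ell \omega_i^TA\omega_i .
\end{equation}
For positive semidefinite $A$ and Gaussian $\omega_i$, it attains relative accuracy $\eps$ with $\ell=\bigO(\eps^{-2})$ samples. Hutch++~\cite{MMMW21} and Nystr\"om++~\cite{PCK22} first subtract a low-rank approximation and need only $\bigO(\eps^{-1})$ matrix-vector products. For general matrices, both rates are essentially optimal in their respective access models~\cite{WWZ14,MMMW21}.

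We are concerned with $N=n^d$, where the vectors have to be stored in a compressed format. Random rank-one tensors are cheap, but they can make the variance of~\eqref{eq:GH} exponentially large in $d$~\cite{MA23}. Gaussian random vectors in the tensor train (TT) format~\cite{Oseledets11,RR20} avoid this once their rank $r$ is proportional to $d$~\cite{BKO26,CEMT26,CDJ26}. Bujanovi\'c, Kressner and Oli\'c~\cite{BKO26} obtain the rate $\bigO(\eps^{-2})$ for $r\ge d-1$. They also show that Nystr\"om++ attains $\bigO(\eps^{-1})$ when the spectral tail $\tau_k(A)=\sum_{j>k}\lambda_j(A)/\trace(A)$ is $\bigO(\sqrt\eps)$ for $k=\lceil1/\eps\rceil$. Cama\~no, Epperly, Meyer and Tropp~\cite{CEMT26} obtain $\bigO(\eps^{-1})$ without a spectral assumption, for sufficiently large TT rank.

In these results, convergence faster than $\eps^{-1}$ comes only from spectral decay. At exponential scale, this is restrictive: the trace of a thermal state or of an inverse Laplacian is typically spread over exponentially many eigenvalues. What makes such matrices tractable in TT arithmetic is instead their closeness to short sums of Kronecker products. Existing estimators do not converge faster on account of this structure. Even for $A=I$, a single sample in~\eqref{eq:GH} has relative variance at least $2/(nr)$~\cite[Section~4]{BKO26}. One may therefore ask whether the rates $\eps^{-2}$ and $\eps^{-1}$ are the right target in the TT setting at all.

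We show that they can be beaten by a wide margin. The role of the spectral tail is taken by the \emph{Kronecker tail}
\begin{equation}
\label{eq:tail}
\sigma_K(A):=\frac{1}{\|A\|_*}\ \max_{1\le k<d}\ \min_{U_j,V_j}\Big\|A-\sum_{j=1}^K U_j\otimes V_j\Big\|_*,
\qquad U_j\in\R^{n^k\times n^k},\ V_j\in\R^{n^{d-k}\times n^{d-k}},
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. It is at most the relative distance of $A$ to the matrix product operators (MPOs) of rank $K$. Our main result (Theorem~\ref{tm:main} and Corollary~\ref{cor:main}) says the following, for fixed failure probability and any fixed $\mu\in(0,1]$. If $\sigma_K(A)\le c(\eps/d)^{1+\mu}$, then
$$
\bigO\big(dn(K+\log d)^2\big)
$$
nonadaptive quadratic forms, with TT vectors of rank $d\,\mathrm{polylog}(d/\eps)$, suffice for error $\eps\|A\|_*$. The estimator solves one linear program, which also supplies an a posteriori error bound. The number of samples depends on $\eps$ only through $K$. It is subpolynomial in $1/\eps$ for thermal states of spin chains, and polylogarithmic for inverses of Kronecker sums.

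The nuclear norm in~\eqref{eq:tail} is the source of the difficulty. Cross approximation~\cite{OT10,Lidiak22} and sketching~\cite{KVV23} recover low-rank tensor trains from samples, but their guarantees concern the Frobenius or maximum norm, and passing to the trace can cost a factor $n^{d/2}$ or more. For example, $A=I/N+\eta\,uu^T$ with a unit vector $u$ satisfies $\sigma_1(A)\le\eta$. Yet in the Frobenius norm, the term carrying almost all of the trace is exponentially smaller than the perturbation. We bypass the recovery of $A$ by means of a small-ball inequality (Theorem~\ref{tm:small-ball}). For every symmetric and possibly \emph{indefinite} $\Delta$, every integer $q\ge2$, and $r\ge44d$, it states that
\begin{equation}
\label{eq:intro-small-ball}
|\trace(\Delta)|\le (Cq)^q\Big(|\omega^T\Delta\omega|+(11d/r)^{(q-1)/2}\|\Delta\|_*\Big)
\end{equation}
with probability at least $3/4$. Since $\omega^T\Delta\omega$ has degree $2d$ in the Gaussian cores, general anti-concentration bounds for polynomials would lose a factor exponential in $d$.

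Our second result (Theorem~\ref{tm:nystrom}) assumes nothing beyond the ability to compute products in TT format. In the access model of~\cite[Section~3.1]{CEMT26}, each product $A\omega$ is returned as a TT vector of some rank $R$. We show that $\bigO(dnR^2\log d)$ such products, with $r=d-1$, determine $\trace(A)$ \emph{exactly}. If $A=B^2$ and products with the symmetric factor $B$ are rounded to rank $R$ with relative error $\eta$, the same number of products gives relative error $\bigO(\eta)$. This result bounds only the number of products; we make no claim about the cost of evaluating its estimator.

Section~\ref{sec:prelim} fixes notation and states two known probabilistic tools. Section~\ref{sec:small-ball} proves~\eqref{eq:intro-small-ball}, and Section~\ref{sec:lp} develops the linear programming estimator and its applications. Section~\ref{sec:nystrom} treats general matrices with TT-valued products.

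\section{Preliminaries on random TT vectors and partial traces}
\label{sec:prelim}

We identify $\R^{n^d}$ with $\R^{n^k}\otimes\R^{n^{d-k}}$ and write $\langle X,Y\rangle=\trace(X^TY)$. The letter $C$ denotes a sufficiently large absolute constant. Eigenvectors and minimizers that depend on random data are always chosen measurably.

\begin{definition}
Let $G_1\in\R^{n\times r}$, $G_2,\ldots,G_{d-1}\in\R^{rn\times r}$ and $g\in\R^{rn}$ have independent standard normal entries. The Gaussian random TT vector $\omega\in\R^{n^d}$ of rank $r$ with these cores is given by
\begin{equation}
\label{eq:tt}
\Omega_0=1,\qquad \Omega_k=\frac1{\sqrt r}(\Omega_{k-1}\otimes I_n)G_k\quad(1\le k<d),\qquad \omega=(\Omega_{d-1}\otimes I_n)g .
\end{equation}
For $d=1$, we let $\omega=g\in\R^n$ be standard Gaussian.
\end{definition}

This is the distribution studied in~\cite{RR20,BKO26}. As shown there,
\begin{equation}
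\label{eq:moments}
\EE[\omega\omega^T]=I,\qquad \EE[(u^T\omega)^4]\le3(1+2/r)^{d-1}\|u\|_2^4 .
\end{equation}

For $M\in\R^{n^d\times n^d}$ and $W\in\R^{n^k\times n^k}$, define the contraction $M[W]\in\R^{n^{d-k}\times n^{d-k}}$ by
$$
\langle M[W],Y\rangle=\langle M,W\otimes Y\rangle\qquad\text{for all }Y.
$$
Thus $M[I]$ is a partial trace, $M[W\otimes I_n]=M[W][I_n]$, and $M[aa^T]=(a\otimes I)^TM(a\otimes I)$.

\begin{lemma}
\label{lemma:contraction}
It holds that $\|M[W]\|_*\le\|W\|_2\|M\|_*$. If $a\in\R^{n^k}$ is isotropic and $1\le k\le d$, then $\EE\|M[aa^T]\|_*\le\|M\|_*$. In particular, $\EE|\omega^TM\omega|\le\|M\|_*$.
\end{lemma}
\begin{proof}
The first claim follows from the duality between the nuclear and spectral norms. For the second, the singular value decomposition reduces the claim to $M=uv^T$. Then $\|M[aa^T]\|_*=\|(a\otimes I)^Tu\|_2\|(a\otimes I)^Tv\|_2$. By isotropy and the Cauchy--Schwarz inequality, its expectation is at most $\|u\|_2\|v\|_2$.
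\end{proof}

We will use two known results. The first is the Carbery--Wright inequality.

\begin{theorem}[{\cite[Theorem~8]{CW01}}]
\label{tm:cw}
There is an absolute constant $C_0\ge1$ with the following property. For every random vector $z$ with a log-concave density, every real polynomial $P$ of degree at most $q\ge1$, and every $\alpha>0$,
$$
\PP{|P(z)|<\alpha\|P(z)\|_{L_2}}\le C_0\,q\,\alpha^{1/q}.
$$
\end{theorem}

The second is the Vapnik--Chervonenkis uniform law of large numbers~\cite[Section~8.3]{Vershynin18}, combined with the bound $\bigO(p\log(2q))$ on the VC dimension from~\cite{GJ95}.

\begin{theorem}
\label{tm:vc}
Let $P(x,\omega)$ be a real polynomial whose degree in $x\in\R^p$ is at most $q\ge1$, and let $\omega_1,\ldots,\omega_\ell$ be independent copies of a random vector $\omega$. If $\ell\ge C(p\log(2q)+\log(1/\delta))$ then, with probability at least $1-\delta$,
$$
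\frac1\ell\,\#\{i:P(x,\omega_i)\ge0\}\ \ge\ \PP{P(x,\omega)\ge0}-\frac1{200}\qquad\text{for all }x\in\R^p.
$$
\end{theorem}

\section{Small-ball bounds for indefinite quadratic forms}
\label{sec:small-ball}

Fix a symmetric matrix $\Delta\in\R^{n^d\times n^d}$. We will split the randomness of the cores into angular and radial variables, in bases adapted to $\Delta$. After conditioning on the angular variables, $\omega^T\Delta\omega$ will have two properties: its $L_2$ norm is at least $|\trace(\Delta)|$, and it is close to a polynomial of low degree. The first step is in the spirit of the localization method~\cite{LS93}. The passage from polynomials to analytic functions in sublevel set estimates is familiar from~\cite{NSV03}.

\subsection{An adapted radial decomposition of the cores}

For $1\le k<d$, let $\Theta_k$ be a matrix of the same size as $G_k$ whose rows are uniformly distributed on the unit sphere of $\R^r$. Let $\rho_k$ be a vector with one entry for each row, distributed as the norm of a standard Gaussian vector in $\R^r$. All these rows and entries, and the last core $g$, are independent. Then $\diag(\rho_k)\Theta_k$ is a standard Gaussian matrix. We set
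\begin{equation}
\label{eq:radial}
G_k=Q_k\diag(\rho_k)\Theta_k,
\end{equation}
where $Q_k$ is an orthogonal matrix that depends only on $\Theta_1,\ldots,\Theta_{k-1}$. Conditioned on all variables with index less than $k$, the matrix $G_k$ is standard Gaussian. Hence, for any such choice of the $Q_k$, formula~\eqref{eq:tt} yields a Gaussian random TT vector $\omega$.

Write $\Theta=(\Theta_1,\ldots,\Theta_{d-1})$ and $z=(\rho_1,\ldots,\rho_{d-1},g)$, and let $\EE_z$ denote expectation over $z$ with $\Theta$ fixed. The entries of $\rho_k$ have density proportional to $x^{r-1}e^{-x^2/2}$ on $x>0$, so $z$ has a log-concave density.

\begin{lemma}
\label{lemma:adapted}
The matrices $Q_k$ can be chosen such that, for every $\Theta$,
$$
\EE_z[(\omega^T\Delta\omega)^2]\ge\trace(\Delta)^2 .
$$
\end{lemma}
\begin{proof}
For $0\le k<d$, set $s_k=\langle\Delta,\Omega_k\Omega_k^T\otimes I\rangle$, so that $s_0=\trace(\Delta)$. Let $\Delta^{\le k}\in\R^{n^k\times n^k}$ be the partial trace of $\Delta$ over the last $d-k$ modes. For $1\le k<d$, define the symmetric matrix
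$$
X_k=(\Omega_{k-1}\otimes I_n)^T\Delta^{\le k}(\Omega_{k-1}\otimes I_n).
$$
By~\eqref{eq:tt}, we have $s_{k-1}=\trace(X_k)$ and $s_k=r^{-1}\langle X_k,G_kG_k^T\rangle$.

Suppose that $Q_1,\ldots,Q_{k-1}$ have been chosen. The symmetric matrix $Z_k=\EE_z[s_{k-1}X_k]$ depends only on $\Theta_1,\ldots,\Theta_{k-1}$. We choose $Q_k$ such that $Q_k^TZ_kQ_k$ is diagonal. The diagonal entries of $Q_k^TG_kG_k^TQ_k$ are the squared entries of $\rho_k$, which have mean $r$. For fixed $\Theta$, the matrix $G_k$ depends only on $\rho_k$, while $X_k$ and $s_{k-1}$ depend only on $\rho_1,\ldots,\rho_{k-1}$. Therefore,
$$
\EE_z[s_{k-1}s_k]=\frac1r\big\langle Q_k^TZ_kQ_k,\ \EE_z[Q_k^TG_kG_k^TQ_k]\big\rangle=\trace(Z_k)=\EE_z[s_{k-1}^2].
$$
It follows that $\EE_z[s_k^2]=\EE_z[s_{k-1}^2]+\EE_z[(s_k-s_{k-1})^2]$, and hence $\EE_z[s_{d-1}^2]\ge\trace(\Delta)^2$. Finally, averaging $\omega^T\Delta\omega$ over $g$ gives $s_{d-1}$, so Jensen's inequality completes the proof.
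\end{proof}

The radial variables have size about $\sqrt r$ but fluctuations of size at most one. The next lemma shows that these fluctuations can be amplified considerably without destroying the fourth-moment bound in~\eqref{eq:moments}. Its proof adapts the core-by-core conditioning of~\cite[Section~3.1]{BKO26}.

Let $\bar\rho\le\sqrt r$ be the common mean of the radial variables. For $\zeta\in\mathbb C$, let $\omega(\zeta)$ and $\Omega_k(\zeta)$ be obtained by replacing every radial variable $\rho$ in~\eqref{eq:radial} with $\bar\rho+\zeta(\rho-\bar\rho)$, leaving $Q_k$, $\Theta_k$ and $g$ unchanged. In particular, $\omega(1)=\omega$.

\begin{lemma}
\label{lemma:complex}
Let $|\zeta|=t\ge2$ and $r\ge11t^2d$. Then $\|\omega(\zeta)^T\Delta\,\omega(\zeta)\|_{L_2}\le3\|\Delta\|_*$.
\end{lemma}
\begin{proof}
By the spectral decomposition of $\Delta$ and the triangle inequality, it suffices to show that $\EE|u^T\omega(\zeta)|^4\le9$ for every real unit vector $u$.

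We begin with a single radial variable. The centered variable $y=\rho-\bar\rho$ is a $1$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincar\'e inequality gives $\EE[y^2]\le1$ and $\Var[y^2]\le4\EE[y^2]$, so that $\EE[y^4]\le5$. Consequently,
\begin{equation}
\label{eq:kappa}
\begin{aligned}
\kappa:=\EE|\bar\rho+\zeta y|^4
&=\bar\rho^4+2\bar\rho^2t^2\EE[y^2]+\EE\big[(2\bar\rho y\operatorname{Re}\zeta+t^2y^2)^2\big]\\
&\le r^2+10rt^2+10t^4\le(r+5t^2)^2 .
\end{aligned}
\end{equation}

Set $\pi_k=(\Omega_k(\zeta)^T\otimes I)u$, so that $\pi_0=u$ and $u^T\omega(\zeta)=g^T\pi_{d-1}$. Condition on all variables with index less than $k$, and write $(Q_k^T\otimes I)\pi_{k-1}=\sum_ie_i\otimes v_i$. Let $\theta_i^T$ be the rows of $\Theta_k$ and let $\xi_i$ be the modified radial variables of the $k$th core. Then $\sqrt r\,\pi_k=\sum_i\xi_i\,\theta_i\otimes v_i$, and
$$
r\|\pi_k\|_2^2=\sum_i|\xi_i|^2\|v_i\|_2^2+2\sum_{i<j}\operatorname{Re}\big(\xi_i\bar\xi_j\,v_j^*v_i\big)\,\theta_i^T\theta_j .
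$$
The variables $\theta_i^T\theta_j$, $i<j$, are centered and pairwise uncorrelated, have variance $1/r$, and are independent of the $\xi_i$. Moreover, $\EE[|\xi_i|^2|\xi_j|^2]\le\kappa$ for all $i,j$. The conditional second moment of $r\|\pi_k\|_2^2$ is therefore at most
$$
\kappa\Big(\sum_i\|v_i\|_2^2\Big)^2+\frac{4\kappa}r\sum_{i<j}\|v_i\|_2^2\|v_j\|_2^2\le\kappa\Big(1+\frac2r\Big)\|\pi_{k-1}\|_2^4 .
$$
Iterating this bound and using~\eqref{eq:kappa}, we obtain
$$
\EE\|\pi_{d-1}\|_2^4\le\Big[\Big(1+\frac2r\Big)\Big(1+\frac{5t^2}r\Big)^2\Big]^{d-1}\le e^{11t^2d/r}\le e .
$$
For a fixed complex vector $v$, we have $|g^Tv|^2=(g^T\operatorname{Re}v)^2+(g^T\operatorname{Im}v)^2$, so that $\EE|g^Tv|^4\le3\|v\|_2^4$ by Minkowski's inequality. Thus $\EE|u^T\omega(\zeta)|^4\le3e\le9$.
\end{proof}

\subsection{The small-ball inequality}

Until the end of Section~\ref{sec:lp}, we use an integer $q\ge2$, a real number $t\ge2$, and
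\begin{equation}
\label{eq:parameters}
r\ge11t^2d,\qquad \Lambda=(C_1q)^q,\qquad\gamma=t^{1-q},\qquad\text{where }C_1=56C_0 .
\end{equation}
The condition on $r$ then also holds for every order smaller than $d$.

\begin{theorem}
\label{tm:small-ball}
Let $\omega\in\R^{n^d}$ be a Gaussian random TT vector of rank $r$, with parameters as in~\eqref{eq:parameters}. For every symmetric matrix $\Delta$,
$$
\PP{|\trace(\Delta)|\le\Lambda\big(|\omega^T\Delta\omega|+\gamma\|\Delta\|_*\big)}\ge\frac34 .
$$
\end{theorem}
\begin{proof}
Realize $\omega$ as in Lemma~\ref{lemma:adapted} and expand $\omega(\zeta)^T\Delta\,\omega(\zeta)=\sum_j\zeta^jF_j$. For fixed $\Theta$, the coefficient $F_j$ is a real polynomial of degree at most $j$ in the radial variables and at most two in $g$. Cauchy's integral formula on the circle $|\zeta|=t$ and Lemma~\ref{lemma:complex} give $\|F_j\|_{L_2}\le3t^{-j}\|\Delta\|_*$. We split
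$$
\omega^T\Delta\omega=P+S,\qquad P=\sum_{j\le q-2}F_j,\qquad S=\sum_{j\ge q-1}F_j .
$$
Then $P$ has degree at most $q$ in $z$, and $\|S\|_{L_2}\le\tau:=6\gamma\|\Delta\|_*$.

By Markov's inequality, each of the bounds $|S|\le4\tau$ and $(\EE_z[S^2])^{1/2}\le4\tau$ fails with probability at most $1/16$. Set $\alpha=(8C_0q)^{-q}$. By Theorem~\ref{tm:cw}, applied conditionally on $\Theta$, the bound $|P|\ge\alpha(\EE_z[P^2])^{1/2}$ fails with probability at most $1/8$. When all three bounds hold, Lemma~\ref{lemma:adapted} yields
\begin{align*}
|\trace(\Delta)|&\le(\EE_z[P^2])^{1/2}+4\tau\le\alpha^{-1}\big(|\omega^T\Delta\omega|+4\tau\big)+4\tau\\
&\le48\alpha^{-1}\big(|\omega^T\Delta\omega|+\gamma\|\Delta\|_*\big).
\end{align*}
The claim follows from $48\alpha^{-1}\le7^q\alpha^{-1}=\Lambda$.
\end{proof}

Taking $t^2=r/(11d)$ gives~\eqref{eq:intro-small-ball}. No such bound with $\Lambda\gamma<1$ can hold uniformly in $d$ for rank-one vectors. Indeed, if $r=1$ and $\Delta=uu^T$ for a rank-one unit tensor $u$, then $\omega^T\Delta\omega$ is a product of $d$ independent $\chi_1^2$ variables and tends to zero in probability.

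We will need a version of Theorem~\ref{tm:small-ball} that is uniform over a subspace of matrices. It plays the role that oblivious subspace injections play in the analysis of Nystr\"om++.

\begin{corollary}
\label{cor:uniform}
Let $\mathcal L$ be a space of symmetric matrices of dimension at most $D\ge1$. Let $\omega_1,\ldots,\omega_\ell$ be independent copies of the vector in Theorem~\ref{tm:small-ball}, with $\ell\ge C(D+\log(1/\delta))$. Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:uniform}
|\trace(\Delta)|\le\frac{2\Lambda}\ell\sum_{i=1}^\ell|\omega_i^T\Delta\omega_i|+\Lambda\gamma\|\Delta\|_*\qquad\text{for all }\Delta\in\mathcal L .
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{tm:vc} to the polynomial $(\omega^T\Delta\omega)^2-s^2$, which is quadratic in $(\Delta,s)\in\mathcal L\times\R$. Given $\Delta\in\mathcal L$, take $s=|\trace(\Delta)|/\Lambda-\gamma\|\Delta\|_*$. If $s\le0$, there is nothing to prove. Otherwise, Theorem~\ref{tm:small-ball} shows that $|\omega^T\Delta\omega|\ge s$ with probability at least $3/4$. This inequality then holds for at least half of the samples, which gives~\eqref{eq:uniform}.
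\end{proof}

\section{Trace estimation by linear programming}
\label{sec:lp}

In this section, $A\in\R^{n^d\times n^d}$ is symmetric and nonzero, and $d\ge2$. The estimator~\eqref{eq:GH} replaces the identity in $\trace(A)=\langle A,I\rangle$ by an equally weighted sum of rank-one matrices. We instead fit the weights to the data, and build up the identity one mode at a time.

\subsection{The estimator}

For each $1\le k<d$, draw Gaussian random TT vectors
$$
a_{k,1},\ldots,a_{k,m}\in\R^{n^k},\qquad b_{k,1},\ldots,b_{k,\ell}\in\R^{n^{d-k}}
$$
of rank $r$, all independent. For a vector of weights $w=(w_{k,i})$, set
$$
W_0=1,\qquad W_k=\frac1m\sum_{i=1}^mw_{k,i}\,a_{k,i}a_{k,i}^T,\qquad\Delta_k(w)=A[W_k-W_{k-1}\otimes I_n].
$$
The matrix $W_k$ stands in for the identity on the first $k$ modes. The symmetric matrix $\Delta_k(w)$ measures how far $A$ can distinguish $W_k$ from $W_{k-1}\otimes I_n$. We define the estimate and the sampled residual by
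$$
T(w)=\langle A,W_{d-1}\otimes I_n\rangle,\qquad\Phi(w)=\sum_{k=1}^{d-1}\frac1\ell\sum_{j=1}^\ell\big|b_{k,j}^T\Delta_k(w)b_{k,j}\big| .
$$
Since $\trace(\Delta_k(w))=\langle A,W_k\otimes I\rangle-\langle A,W_{k-1}\otimes I\rangle$, the error telescopes:
\begin{equation}
\label{eq:telescope}
T(w)-\trace(A)=\sum_{k=1}^{d-1}\trace(\Delta_k(w)).
\end{equation}

Both $T$ and $\Phi$ can be computed from values of $f(x)=x^TAx$. With the convention $a_{0,i}=w_{0,i}=1$, we have
\begin{equation}
\label{eq:data}
\begin{aligned}
b^T\Delta_k(w)b&=\frac1m\sum_{i=1}^m\Big(w_{k,i}\,f(a_{k,i}\otimes b)-w_{k-1,i}\sum_{s=1}^nf(a_{k-1,i}\otimes e_s\otimes b)\Big),\\
T(w)&=\frac1m\sum_{i=1}^mw_{d-1,i}\sum_{s=1}^nf(a_{d-1,i}\otimes e_s).
\end{aligned}
\end{equation}

\begin{algorithm}
\caption{Trace estimation with fitted weights}
\label{alg:lp}
\begin{algorithmic}
\State \textbf{Input:} Access to $f(x)=x^TAx$; sample sizes $m,\ell$; rank $r$; weight bound $\Lambda$.
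\State \textbf{Output:} Approximation of $\trace(A)$.
\State Draw the Gaussian random TT vectors $a_{k,i}$ and $b_{k,j}$.
\State Evaluate $f$ at all vectors $a_{k,i}\otimes b_{k,j}$, $\ a_{k-1,i}\otimes e_s\otimes b_{k,j}$ and $a_{d-1,i}\otimes e_s$.
\State Compute a minimizer $\hat w$ of $\Phi(w)$ subject to $\|w\|_\infty\le2\Lambda$.
\State \textbf{Return} $T(\hat w)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lp} evaluates at most $d(n+1)m\ell$ quadratic forms. All query vectors are chosen in advance and have TT rank at most $r$. The minimization is a linear program with $\bigO(d(m+\ell))$ variables and constraints.

The sampling pattern resembles those of TT cross approximation~\cite{OT10} and streaming TT approximation~\cite{KVV23}. Those methods solve for the cores separately and multiply the results. Here, all weights are fitted jointly, and by~\eqref{eq:telescope} the errors only add up. Convex optimization with bounded coefficients has been used for a related purpose in learning low-rank sequence models~\cite{LM25}.

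\subsection{Error analysis}

We first show that a small sampled residual certifies a small error. This requires no assumption on $A$.

\begin{lemma}
\label{lemma:certificate}
Let $\ell\ge C(m+\log(d/\delta))$. With probability at least $1-\delta/2$, every $w$ with $\|w\|_\infty\le2\Lambda$ satisfies
$$
|T(w)-\trace(A)|\le2\Lambda\,\Phi(w)+16\,d\,\delta^{-1}\Lambda^2\gamma\,\|A\|_* .
$$
\end{lemma}
\begin{proof}
Condition on all vectors $a_{k,i}$. For every $w$, the matrix $\Delta_k(w)$ lies in the span of the $2m$ symmetric matrices $A[a_{k,i}a_{k,i}^T]$ and $A[a_{k-1,i}a_{k-1,i}^T\otimes I_n]$. Apply Corollary~\ref{cor:uniform} to this space and the samples $b_{k,j}$, with failure probability $\delta/(4d)$ for each $k$. Together with~\eqref{eq:telescope}, this shows that, with probability at least $1-\delta/4$,
$$
|T(w)-\trace(A)|\le2\Lambda\,\Phi(w)+\Lambda\gamma\sum_{k=1}^{d-1}\|\Delta_k(w)\|_*\qquad\text{for all }w.
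$$
For $0\le k<d$, set $\nu_k=\frac{2\Lambda}m\sum_i\|A[a_{k,i}a_{k,i}^T]\|_*$. Lemma~\ref{lemma:contraction} gives $\EE[\nu_k]\le2\Lambda\|A\|_*$, as well as $\|\Delta_k(w)\|_*\le\nu_k+\nu_{k-1}$ whenever $\|w\|_\infty\le2\Lambda$. By Markov's inequality, $\sum_k(\nu_k+\nu_{k-1})\le16d\delta^{-1}\Lambda\|A\|_*$ with probability at least $1-\delta/4$.
\end{proof}

Next, we show that good weights exist when the Kronecker tail is small. The proof uses the classical duality between sampling inequalities and quadrature rules; see, e.g.,~\cite{MNW01}.

\begin{lemma}
\label{lemma:existence}
Let $K\ge1$ and $m\ge C(K+\log(d/\delta))$. With probability at least $1-\delta/2$,
$$
\Phi(\hat w)\le24\,d\,\delta^{-1}\Lambda\big(\sigma_K(A)+\gamma\big)\|A\|_* .
$$
\end{lemma}
\begin{proof}
Fix $1\le k<d$. Write $A=M+E$ with $M=\sum_{j=1}^KU_j\otimes V_j$ and $\|E\|_*\le\sigma_K(A)\|A\|_*$. Since $\sigma_K(A)\le1$, we have $\|M\|_*\le2\|A\|_*$. Let $\mathcal L$ be the span of the symmetric parts of $U_1,\ldots,U_K$. With probability at least $1-\delta/(4d)$, inequality~\eqref{eq:uniform} holds on $\mathcal L$ for the samples $a_{k,1},\ldots,a_{k,m}$. Assume that this is the case.

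For a matrix $Y$ with $\|Y\|_2\le1$, let $\Delta_Y\in\mathcal L$ be the symmetric part of $\sum_j\langle V_j,Y\rangle U_j$. For symmetric $W$, we have
$$
\langle\Delta_Y,W\rangle=\langle M,W\otimes Y\rangle=\langle M[W],Y\rangle .
$$
In particular, $\|\Delta_Y\|_*\le\|M\|_*$. The minimax theorem for biaffine functions on compact convex sets now gives
\begin{align*}
\min_{|w_{k,i}|\le2\Lambda}\|M[I-W_k]\|_*
&=\max_{\|Y\|_2\le1}\ \min_{|w_{k,i}|\le2\Lambda}\Big(\trace(\Delta_Y)-\frac1m\sum_{i=1}^mw_{k,i}\,a_{k,i}^T\Delta_Ya_{k,i}\Big)\\
&=\max_{\|Y\|_2\le1}\Big(\trace(\Delta_Y)-\frac{2\Lambda}m\sum_{i=1}^m|a_{k,i}^T\Delta_Ya_{k,i}|\Big)\le2\Lambda\gamma\|A\|_* .
\end{align*}
Let $w_{k,i}^\star$ attain this minimum, and let $W_k^\star$ be the corresponding matrix. By Lemma~\ref{lemma:contraction},
$$
\|A[W_k^\star-I]\|_*\le c_k:=2\Lambda\gamma\|A\|_*+\|E\|_*+\frac{2\Lambda}m\sum_{i=1}^m\|E[a_{k,i}a_{k,i}^T]\|_*,
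$$
and $\EE[c_k]\le3\Lambda(\sigma_K(A)+\gamma)\|A\|_*$.

Let $\mathcal E$ be the event that~\eqref{eq:uniform} holds in this construction for every $k$. It has probability at least $1-\delta/4$. Set $W_0^\star=1$ and $c_0=0$. On $\mathcal E$, the identity
$$
\Delta_k(w^\star)=A[W_k^\star-I]-A[W_{k-1}^\star-I][I_n]
$$
implies $\|\Delta_k(w^\star)\|_*\le c_k+c_{k-1}$. Both $\mathcal E$ and $w^\star$ are independent of the vectors $b_{k,j}$, so Lemma~\ref{lemma:contraction} yields
$$
\EE[\mathbf 1_{\mathcal E}\,\Phi(w^\star)]\le\sum_{k=1}^{d-1}\EE[c_k+c_{k-1}]\le6d\Lambda\big(\sigma_K(A)+\gamma\big)\|A\|_* .
$$
The claim follows from Markov's inequality with failure probability $\delta/4$, since $\Phi(\hat w)\le\Phi(w^\star)$.
\end{proof}

Combining the two lemmas gives our main result.

\begin{theorem}
\label{tm:main}
Let $A\in\R^{n^d\times n^d}$ be symmetric, let $K\ge1$ and $0<\delta<1$, and let $r,\Lambda,\gamma$ be as in~\eqref{eq:parameters}. Run Algorithm~\ref{alg:lp} with $m=\lceil C(K+\log(d/\delta))\rceil$ and $\ell=\lceil2Cm\rceil$. Then it evaluates $\bigO(dn(K+\log(d/\delta))^2)$ quadratic forms and, with probability at least $1-\delta$,
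\begin{equation}
\label{eq:main}
|T(\hat w)-\trace(A)|\le64\,d\,\delta^{-1}\Lambda^2\big(\sigma_K(A)+\gamma\big)\|A\|_* .
\end{equation}
\end{theorem}
\begin{proof}
Insert the bound of Lemma~\ref{lemma:existence} into Lemma~\ref{lemma:certificate} with $w=\hat w$.
\end{proof}

It remains to choose $q$ and $t$. A polylogarithmic value of $t$ suffices to make $\Lambda^2\gamma$ negligible while keeping $\Lambda$ below any fixed power of $d/\eps$.

\begin{corollary}
\label{cor:main}
For every fixed $0<\mu\le1$, there is a constant $c_\mu>0$ such that the following holds for all $0<\eps,\delta<1$. If
$$
\sigma_K(A)\le c_\mu(\eps\delta/d)^{1+\mu},
$$
then Algorithm~\ref{alg:lp} achieves $|T(\hat w)-\trace(A)|\le\eps\|A\|_*$ with probability at least $1-\delta$, using $\bigO(dn(K+\log(d/\delta))^2)$ quadratic forms with TT vectors of rank
$$
r=\bigO\big(d\log^{8+8/\mu}(d/(\eps\delta))\big).
$$
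For positive semidefinite $A$, this is a relative error of at most $\eps$.
\end{corollary}
\begin{proof}
Set $\lambda=\log(128d/(\eps\delta))>5$ and
$$
q=2+\Big\lfloor\frac{\mu\lambda}{4\log(C_1\lambda)}\Big\rfloor,\qquad t=(C_1\lambda)^{4+4/\mu},\qquad r=\lceil11t^2d\rceil .
$$
Since $q\le\lambda$, we have $\Lambda^2\le(C_1\lambda)^{2q}\le(C_1\lambda)^4e^{\mu\lambda/2}\le C_\mu e^{\mu\lambda}$, where $C_\mu$ depends only on $\mu$. Hence $\Lambda^2\sigma_K(A)\le e^{-\lambda}$ for $c_\mu=128^{-2}/C_\mu$. Furthermore, $4(q-1)\ge2q$ and $q-1\ge\mu\lambda/(4\log(C_1\lambda))$ give
$$
t^{q-1}\ge(C_1\lambda)^{2q}e^\lambda\ge\Lambda^2e^\lambda,
$$
that is, $\Lambda^2\gamma\le e^{-\lambda}$. The right-hand side of~\eqref{eq:main} is thus at most $128d\delta^{-1}e^{-\lambda}\|A\|_*=\eps\|A\|_*$.
\end{proof}

\begin{remark}
The accuracy can be checked without knowing $\sigma_K(A)$. Let $A$ be positive semidefinite and use the parameters of Corollary~\ref{cor:main}. The second term in Lemma~\ref{lemma:certificate} is then at most $\frac\eps8\trace(A)$. On the event of that lemma, the computable test $2\Lambda\Phi(\hat w)\le\frac\eps4T(\hat w)$ therefore implies a relative error of at most $\eps$.

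The estimator also tolerates inexact data. Suppose that every value of $f$ carries an arbitrary error of at most $\nu\|A\|_*$. By~\eqref{eq:data}, for all admissible $w$, this changes $\Phi(w)$ by at most $2\Lambda d(n+1)\nu\|A\|_*$ and $T(w)$ by at most $2\Lambda n\nu\|A\|_*$. Since Lemma~\ref{lemma:certificate} is uniform in $w$, the bound~\eqref{eq:main} increases by at most $10d(n+1)\Lambda^2\nu\|A\|_*$.
\end{remark}

\subsection{Matrices with small Kronecker tail}

We first compare the Kronecker tail with the residual in Nystr\"om++. Suppose that a Nystr\"om approximation $\hat A$ of a positive semidefinite matrix $A$ is built from $p$ products, each of TT rank at most $R$. At every splitting of the modes, $\hat A$ is a sum of $(pR)^2$ Kronecker products, so that
$$
\sigma_{(pR)^2}(A)\le\|A-\hat A\|_*/\trace(A).
$$
Thus the Kronecker tail is small whenever Nystr\"om deflation is both effective and representable in TT format. The converse fails: $\sigma_1(I)=0$, while $\tau_k(I)=1-k/n^d$.

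The following examples require no spectral decay. We call $H$ a \emph{nearest-neighbor matrix} if $H=\sum_{k=1}^{d-1}I_{n^{k-1}}\otimes h_k\otimes I_{n^{d-k-1}}$ with symmetric $h_k\in\R^{n^2\times n^2}$. We call it a \emph{Kronecker sum} if it is a sum of symmetric terms that each act on a single mode.

\begin{corollary}
\label{cor:examples}
Fix the failure probability, and let $L=2+\log(d/\eps)$. Using TT vectors of rank $\bigO(dL^{16})$, Algorithm~\ref{alg:lp} estimates $\trace(A)$ to relative accuracy $\eps$ from the following numbers of quadratic forms.
\begin{itemize}
\item[(a)] Let $A=e^{-\beta H}$ for a nearest-neighbor matrix $H$ with $\|h_k\|_2\le1/2$, where $n$ and $\beta>0$ are fixed. Then $d\exp(\bigO(\sqrt L\log L))=d(d/\eps)^{o(1)}$ quadratic forms suffice.
\item[(b)] Let $A=H^{-1}$ for a positive definite nearest-neighbor matrix $H$, where $n$ and the condition number of $H$ are bounded. Then the same bound holds.
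\item[(c)] Let $A=H^{-1}$ for a positive definite Kronecker sum $H$ with condition number $\kappa$. Then $\bigO(dnL^2\log^2(2\kappa))$ quadratic forms suffice.
\end{itemize}
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:main} with $\mu=1$, we need $K$ such that $\sigma_K(A)\le\sigma$, where $\log(1/\sigma)=\bigO(L)$. Complex approximants are admissible, because taking the real part at most doubles the number of Kronecker products and does not increase the error.

(a) By~\cite[Theorem~2]{KAA21}, there is an MPO of rank $\exp(\bigO(\sqrt L\log L))$ within nuclear-norm distance $\sigma\trace(A)$ of $A$. At each splitting, it is a sum of $\exp(\bigO(\sqrt L\log L))$ Kronecker products.

(b) Chebyshev approximation gives a polynomial $p$ of degree $s=\bigO(L)$ with $|1-xp(x)|\le\sigma$ on the spectrum of $H$. Hence $\|A-p(H)\|_*\le\sigma\trace(A)$. By~\cite[Lemma~4.2]{AKLV13}, $p(H)$ is a sum of $(ns)^{\bigO(\sqrt s)}$ Kronecker products at each splitting.

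(c) We use the classical rational approximation behind the ADI method. At a given splitting, write $H=X\otimes I+I\otimes Y$ with $\lambda_{\min}(Y)=0$. Then the spectrum of $X$ lies in $[\lambda_{\min}(H),\lambda_{\max}(H)]$. Let $p_1,\ldots,p_K$ consist of the numbers $2^j\lambda_{\min}(H)$, $0\le j\le\lfloor\log_2\kappa\rfloor$, each repeated $s$ times. Set $\varphi_i(x)=(x-p_i)/(x+p_i)$ and $\varphi=\varphi_1\cdots\varphi_K$. Telescoping the identity
$$
\frac{1-\varphi_i(x)\varphi_i(y)}{x+y}=\frac{2p_i}{(x+p_i)(y+p_i)}
$$
expresses $(1-\varphi(x)\varphi(y))/(x+y)$ as a sum of $K$ separable functions. We have $|\varphi|\le3^{-s}$ on the spectrum of $X$ and $|\varphi|\le1$ on that of $Y$. Hence $\sigma_K(A)\le3^{-s}$, and $s=\bigO(L)$ suffices.
\end{proof}

When $H$ is known explicitly, these approximations can be constructed by dedicated methods. The point of Corollary~\ref{cor:examples} is that a single black-box estimator attains these rates from quadratic forms alone, without access to $H$.

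\section{A nonlinear Nystr\"om estimator}
\label{sec:nystrom}

A matrix can preserve low TT ranks without having a small Kronecker tail; the permutation that reverses the order of the modes is a natural candidate. We now dispense with~\eqref{eq:tail} and assume only that products are available in TT format.

Let $d\ge2$, and let $\TT_R\subset\R^{n^d}$ be the closed set of vectors of TT rank at most $R$. Let $B$ be symmetric, and let $\omega$ be a Gaussian random TT vector of rank $r\ge d-1$. We model multiplication by $B$, followed by rounding, by a measurable and possibly nonlinear map $\tilde B$ with values in $\TT_R$ such that
\begin{equation}
\label{eq:oracle}
\EE\|\tilde B(\omega)-B\omega\|_2^2\le\eta^2\|B\|_F^2 .
\end{equation}
By isotropy, this holds whenever each product has relative error at most $\eta$. The access model of~\cite{CEMT26} corresponds to $\eta=0$. A typical case with $\eta>0$ is $B=e^{-\beta H/2}$, applied by time stepping with rank truncation. Then $\trace(B^2)$ is the partition function.

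Draw independent copies $\omega_1,\ldots,\omega_\ell$ of $\omega$ and compute $y_i=\tilde B(\omega_i)$. As in the Nystr\"om method, symmetry gives $\omega_i^T(Bv)\approx y_i^Tv$, so that a sketch of $Bv$ is available for every $v$ without any further product. The Nystr\"om method reconstructs $Bv$ from this sketch within the span of the $y_i$. We reconstruct it within $\TT_R$ instead:
\begin{equation}
\label{eq:decoder}
\hat B(v)\in\operatorname*{arg\,min}_{x\in\TT_R}J_v(x),\qquad J_v(x)=\Big(\frac1\ell\sum_{i=1}^\ell(\omega_i^Tx-y_i^Tv)^2\Big)^{1/2}.
\end{equation}
We set $\hat B(v)=0$ if the minimum is not attained. Let $\EE_v$ denote expectation over a further independent copy $v$ of $\omega$. The numbers $\EE_v\|\hat B(v)\|_2^2$ and $\EE_v[v^T\hat B(v)]$ are functions of the data $(\omega_i,y_i)$ alone, and they serve as our estimators.

\begin{theorem}
\label{tm:nystrom}
Assume~\eqref{eq:oracle} and let $\ell\ge C(dnR^2\log d+\log(1/\delta))$. Then, with probability at least $1-\delta$,
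$$
\Big|\big(\EE_v\|\hat B(v)\|_2^2\big)^{1/2}-\trace(B^2)^{1/2}\Big|\le115\,\eta\,\delta^{-1/2}\,\trace(B^2)^{1/2}.
$$
If $\eta=0$ then, on the same event, $\EE_v[v^T\hat B(v)]=\trace(B)$.
\end{theorem}
\begin{proof}
We first apply the small-ball method of~\cite{KM15}. By~\eqref{eq:moments} and the Paley--Zygmund inequality, every fixed $x$ satisfies
$$
\PP{(\omega^Tx)^2\ge\tfrac12\|x\|_2^2}\ge\frac1{12e^2}\ge\frac1{100}.
$$
For $x\in\TT_{2R}$, the expression $(\omega^Tx)^2-\frac12\|x\|_2^2$ is a polynomial of degree $2d$ in the at most $4dnR^2$ core entries of $x$. By Theorem~\ref{tm:vc}, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which
\begin{equation}
\label{eq:injection}
\frac1\ell\sum_{i=1}^\ell(\omega_i^Tx)^2\ge\frac1{400}\|x\|_2^2\qquad\text{for all }x\in\TT_{2R}.
\end{equation}
On $\mathcal E$, the function $J_v$ is coercive on the closed set $\TT_R$, so the minimum in~\eqref{eq:decoder} is attained. Since $\hat B(v)-\tilde B(v)\in\TT_{2R}$, inequality~\eqref{eq:injection} gives
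$$
\|\hat B(v)-\tilde B(v)\|_2\le20\big(J_v(\hat B(v))+J_v(\tilde B(v))\big)\le40\,J_v(\tilde B(v)).
$$

By the symmetry of $B$,
$$
\omega_i^T\tilde B(v)-y_i^Tv=\omega_i^T\big(\tilde B(v)-Bv\big)-v^T\big(\tilde B(\omega_i)-B\omega_i\big).
$$
The vectors $\omega_i$ and $v$ are independent and isotropic. By~\eqref{eq:oracle}, each of the two terms on the right therefore has $L_2$ norm at most $\eta\|B\|_F$. It follows that $\|J_v(\tilde B(v))\|_{L_2}\le2\eta\|B\|_F$. Using~\eqref{eq:oracle} once more, we arrive at
$$
\EE\big[\mathbf 1_{\mathcal E}\|\hat B(v)-Bv\|_2^2\big]\le81^2\eta^2\|B\|_F^2 .
$$
By Markov's inequality and $81\sqrt2\le115$, with probability at least $1-\delta$,
$$
\big(\EE_v\|\hat B(v)-Bv\|_2^2\big)^{1/2}\le115\,\eta\,\delta^{-1/2}\|B\|_F .
$$
The first claim follows from the triangle inequality, because $\EE_v\|Bv\|_2^2=\|B\|_F^2=\trace(B^2)$. For $\eta=0$, we have $\hat B(v)=Bv$ for almost every $v$, and $\EE_v[v^TBv]=\trace(B)$.
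\end{proof}

Up to a factor $\log d$, the number of products in Theorem~\ref{tm:nystrom} is the storage size of a single product. In particular, when products are TT vectors of rank at most $R$, no lower bound on the number of products can grow with $1/\eps$ beyond $\bigO(dnR^2\log d)$.

\section{Conclusions}

The rates $\eps^{-2}$ and $\eps^{-1}$ are not barriers for trace estimation in the TT setting. When a matrix is close in the nuclear norm to sums of $K$ Kronecker products, $\bigO(dn(K+\log d)^2)$ quadratic forms and one linear program give an accuracy that nearly matches this approximation error, up to a factor $d$. The TT rank needs to exceed $d$ only by a polylogarithmic factor, and no spectral decay is required. More generally, whenever products with a symmetric matrix can be stored in TT format, a number of products that depends only on the size of this format determines the trace.

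Several questions remain. The constants and the power of the logarithm in the TT rank are far from practical, and we have not tested Algorithm~\ref{alg:lp} numerically. We do not know whether the factor $\Lambda^2$ in~\eqref{eq:main} can be removed. Finally, the estimator of Section~\ref{sec:nystrom} involves a nonconvex problem and a high-dimensional expectation. It would be interesting to identify matrices, beyond those with small Kronecker tail, for which high accuracy is also computationally cheap.

\end{document}
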